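\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}

\begin{document}

\title{\bf Element-wise Weighted Total Least Squares: a Randomized $O(\sqrt n)$-Approximation and NP-Hardness within $n^{1/2-\varepsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real total least squares problem $Ax\approx b$ in $n$ unknowns when each entry of $[A,~b]$ has its own positive error variance. If $[A,~b]$ has full column rank, a randomized polynomial-time algorithm finds a correction whose weighted norm is $O(\sqrt n)$ times the global optimum. This factor does not depend on the variances, the data or the number of equations. For every $\varepsilon>0$, approximation within $n^{1/2-\varepsilon}$ is NP-hard. More generally, the algorithm achieves the factor $O(\sqrt p)$ for a positive definite error covariance given as a sum of $p$ Kronecker products of positive semidefinite matrices. The analysis rests on a new plank-type inequality, which we prove by a random walk.
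\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$ be measured data, and let $v_{ij}>0$ be the variance of the error in entry $(i,j)$ of $C=[A,~b]$. The element-wise weighted total least squares (\textsc{Wtls}) problem is
\begin{equation}\label{ew}
\omega=\inf\Big\{\Big(\sum_{i,j}\Delta_{ij}^2/v_{ij}\Big)^{1/2}:\ \Delta=[E,~f],\ \ b+f\in\mathscr R(A+E)\Big\}.
\end{equation}
For independent Gaussian errors this is maximum likelihood estimation. When $v_{ij}$ is a row factor times a column factor, it is the total least squares (\textsc{Tls}) problem of Golub and Van Loan \cite{GV,VV}, which one \textsc{Svd} solves.

Measurements of unequal quality seldom have this form, and \eqref{ew} has a large literature (see e.g.\ \cite{MRPKV,MV}). The problem is nonconvex, and the solvers used for it and for related matrix nearness problems are mostly local methods \cite{MRPKV,GGPS}. Cifuentes \cite{Cif} gave a semidefinite relaxation that is exact at sufficiently small noise, under a regularity assumption. Weighted low-rank approximation is NP-hard already for rank one \cite{GG}. The algorithms of \cite{RSW} take time exponential in the target rank, which is $n$ here. The closest global result concerns square matrices and the weighted \emph{maximum} norm. That distance to singularity is NP-hard to compute \cite{PR}, and Rump \cite{Rump} determined it within a factor $O(n)$ by a Perron root. To our knowledge, the best factor attainable in polynomial time for \eqref{ew} has not been identified.

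For the unweighted problem, Xie, Wei and Xiang \cite{XWX} proposed the randomized algorithm \textsc{Rtls}, which extracts a solution from $(C\T C)^{-1}\Omega$ with $\Omega$ Gaussian. They left the scaling of $A$ and $b$ aside. Later randomized solvers \cite{DSWY,EPN} also accelerate a computation that the \textsc{Svd} could perform. We show that the idea behind \textsc{Rtls} extends to the weighted problem, where the \textsc{Svd} does not apply. Two changes are needed. The normal matrix is scaled adaptively, and the Gaussian vector is replaced by a random walk that avoids certain slabs.

Assume that $C$ has full column rank. Our algorithm runs in polynomial time and returns, with probability at least $1/2$, a feasible correction of weighted norm $O(\sqrt n)\,\omega$ (Theorem~\ref{main}). It needs no gap or small-noise condition. Approximating $\omega$ within $n^{1/2-\varepsilon}$ is NP-hard, even with only two distinct variances (Theorem~\ref{hard}). Hence the exponent $1/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

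The algorithm also handles correlated errors. For a positive definite covariance given as a sum of $p$ Kronecker products of positive semidefinite matrices, the factor is $O(\sqrt p)$. Some such hypothesis is needed, because for arbitrary covariances even exponential factors are NP-hard (Theorem~\ref{hard2}).

The main tool is Lemma~\ref{plank}, a relative of the plank theorem of Bang \cite{Bang}. As in Bang's proof, we leave a slab by a signed step across it. Rounding by a random walk is familiar from discrepancy theory \cite{Ban,LM}, and our occupation estimate is a discrete form of the It\^o--Tanaka formula. Our lower bounds use closely spaced lines in a plane, the configuration with which Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ} exhibited a gap for a real semidefinite relaxation.

All data are real. We write $\mathscr R(\cdot)$ for the range, $e_j$ for the coordinate vectors, $\mathrm{vec}$ for column stacking, and $\otimes$ and $\circ$ for the Kronecker and entrywise products. The semidefinite order is $\preceq$, the spectral condition number is $\mathrm{Cond}(\cdot)$, and $\Lt X=(\Ex X^2)^{1/2}$ for a random variable $X$. Polynomial time refers to the bit length of rational input. Section 2 formulates the general problem, and section 3 bounds $\omega$ from both sides. Section 4 presents the algorithm, section 5 gives the hard examples, and section 6 concludes.

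\section{Preliminaries}

For a positive definite covariance matrix $\V$ of order $m(n+1)$, put
\[
\|\Delta\|_\V^2=\mathrm{vec}(\Delta)\T\V^{-1}\mathrm{vec}(\Delta),\qquad
\omega=\inf\big\{\|[E,~f]\|_\V:\ b+f\in\mathscr R(A+E)\big\}.
\]
We assume that $C$ has full column rank, since otherwise $\omega=0$. Except in section 5.2, we also assume that $\V$ is given in the form
\begin{equation}\label{sep}
\V=\sum_{j=1}^pB_j\otimes R_j,\qquad B_j\succeq0,\quad B_j\ne0,\quad R_j\succeq0,
\end{equation}
with $B_j$ of order $n+1$ and $R_j$ of order $m$. The standard error models are of this kind.
\begin{itemize}
\item Problem \eqref{ew} has $p=n+1$, $B_j=e_je_j\T$ and $R_j=\mathrm{diag}(v_{1j},\dots,v_{mj})$.
\item Independent columns with arbitrary covariances $R_j$ also give $p=n+1$.
\item Independent rows with arbitrary covariances $B_i$ give $p=m$ and $R_i=e_ie_i\T$.
\end{itemize}

For $0\ne z\in\R^{n+1}$ define
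\begin{equation}\label{Phi}
\Gamma(z)=(z\otimes I_m)\T\V(z\otimes I_m)=\sum_j(z\T B_jz)R_j,\qquad
\Phi(z)=(Cz)\T\Gamma(z)^{-1}Cz .
\end{equation}
Clearly
\begin{equation}\label{Gbd}
\lambda_{\min}(\V)\|z\|_2^2\,I\preceq\Gamma(z)\preceq\lambda_{\max}(\V)\|z\|_2^2\,I .
\end{equation}
The condition $(C+\Delta)z=0$ is the linear system $(z\otimes I_m)\T\mathrm{vec}(\Delta)=-Cz$. Its solution of least $\V$-norm is
\begin{equation}\label{corr}
\Delta(z)=-\sum_jR_j\Gamma(z)^{-1}Czz\T B_j,\qquad \|\Delta(z)\|_\V^2=\Phi(z).
\end{equation}
If $z_{n+1}\ne0$, then $x=-z(1{:}n)/z_{n+1}$ solves the corrected system. Since $\Phi$ is continuous and homogeneous of degree zero, we have $\omega^2=\min_{z\ne0}\Phi(z)$.

We shall replace the unknown numbers $z\T B_jz$ by a \emph{scaling vector} $s\in\R^p$ with positive entries. Let
\begin{equation}\label{Ms}
\Gamma_s=\sum_js_jR_j,\qquad M_s=C\T\Gamma_s^{-1}C,\qquad
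\mu_j(s)=\max_{z\ne0}\frac{z\T B_jz}{z\T M_sz}.
\end{equation}
The matrix $\Gamma_s$ dominates a positive multiple of $\Gamma(z)$, so $\Gamma_s$ and $M_s$ are positive definite. For \eqref{ew} we simply have $\mu_j(s)=(M_s^{-1})_{jj}$. To keep all computations rational, let $\widehat\mu_j(s)$ be the integer power of two with $\widehat\mu_j(s)<\mu_j(s)\le2\widehat\mu_j(s)$, and put
\[
r(s)=\max_j\,s_j/\widehat\mu_j(s).
\]

\section{Bounds for the minimal correction}

We begin with a geometric statement. Consider vectors $w_1,\dots,w_p$, linear forms $\ell_1,\dots,\ell_p$ and positive semidefinite quadratic forms $Q_1,\dots,Q_p$ on a finite-dimensional real space. Suppose that for all $j$ and $l$,
\begin{equation}\label{hyp}
\ell_j(w_j)=1,\qquad|\ell_l(w_j)|\le3,\qquad\sum_{i=1}^pQ_i(w_j)\le1 .
\end{equation}
We look for a point $z$ at which
\[
F(z)=\sum_{l=1}^p\frac{Q_l(z)}{\ell_l(z)^2}
\]
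is $O(p)$. A Gaussian combination of the $w_j$ comes too close to the hyperplanes $\ell_l=0$. The following walk keeps away from them.

\begin{algorithm}[\textsc{Walk}]\mbox{}
\begin{enumerate}
\item Let $P_{jl}=Q_l(w_j)$ and solve $u=\mathbf 1+\frac12P\T u$, where $\mathbf 1=[1,\dots,1]\T$. Put $h_j=\lceil u_j\rceil$ and $H=\sum_jh_j$.
\item Put $\nu_l=\sum_jh_j\ell_l(w_j)^2$, $\eta_l=9h_l\sqrt{H/\nu_l}$, $\theta=288^2H$ and $N=\theta H$.
\item Start from $z^{(0)}=0$. At time $t=0,1,\dots$ choose an index $j$ as follows.
\begin{itemize}
\item[(a)] \emph{Forced step.} If $|\ell_l(z^{(t)})|<\eta_l$ for some $l$, let $j$ be the least such $l$.
\item[(b)] \emph{Free step.} Otherwise record $z^{(t)}$, and draw $j$ with probability $h_j/H$.
\end{itemize}
Set $z^{(t+1)}=z^{(t)}\pm w_j$ with a new independent fair sign.
\item Stop after $N$ free steps or $16N$ steps in total, whichever comes first. Return the recorded points.
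\end{enumerate}
\end{algorithm}

\begin{lemma}\label{plank}
Assume \eqref{hyp}. No $\ell_l$ vanishes at a recorded point. With probability at least $1/2$, some recorded point satisfies $F(z)\le c_0p$, where $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{The weights.} The matrix $P$ is nonnegative with row sums at most one. Hence $u$ is well defined, $u_j\ge1$, $\sum_ju_j\le2p$ and $P\T u\le2u$. Since $u_j\le h_j\le2u_j$, we obtain
\begin{equation}\label{h}
H\le3p,\qquad\sum_jh_jQ_l(w_j)\le4h_l .
\end{equation}
Also $1\le\nu_l\le9H$, so $\eta_l\ge3$. This proves the first assertion.

Let $T\le16N$ be the number of steps, and let $n_j$ be the number of steps with index $j$. Define the finite number
\[
\kappa=\max_j\frac{\Lt{n_j}}{\theta h_j}.
\]
We shall bound $\kappa$ in terms of itself.

\emph{An occupation estimate.} Fix $l$, and write $y_t=\ell_l(z^{(t)})$ and $d_t=y_{t+1}-y_t$. The sequence $y_t$ is a martingale with $|d_t|\le3\le\eta_l$, and $T$ is a bounded stopping time. Thus
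\begin{equation}\label{var}
\Ex y_T^2=\Ex\sum_{t<T}d_t^2=\sum_j(\Ex n_j)\,\ell_l(w_j)^2\le\kappa\theta\nu_l .
\end{equation}
Let $\varphi$ be the convex function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=\max(|y|,\eta_l)^{-2}$. Then $|\varphi'|\le2/\eta_l$, and $\varphi''(y')\ge\varphi''(y)/4$ whenever $|y'-y|\le\eta_l$. Taylor's formula gives
\[
\varphi(y_{t+1})-\varphi(y_t)-\varphi'(y_t)d_t\ge\tfrac18\varphi''(y_t)d_t^2 .
\]
Summing over $t$, we find
\[
\Lambda_l:=\sum_{t<T}\varphi''(y_t)d_t^2\le8\Big(\varphi(y_T)-\sum_{t<T}\varphi'(y_t)d_t\Big).
\]
Both terms in parentheses have $L^2$ norm at most $(2/\eta_l)\Lt{y_T}$, the second by orthogonality of martingale differences. By \eqref{var} and the definitions of $\theta$ and $\eta_l$,
\begin{equation}\label{occ}
\Lt{\Lambda_l}\le\frac{32\sqrt{\kappa\theta\nu_l}}{\eta_l}=1024\sqrt\kappa\,\frac{\nu_l}{h_l}.
\end{equation}

\emph{The number of steps.} A forced step with index $l$ has $|y_t|<\eta_l$ and $d_t^2=1$, so it contributes $\eta_l^{-2}$ to $\Lambda_l$. The number of these steps therefore has $L^2$ norm at most
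\[
\eta_l^2\Lt{\Lambda_l}\le81\cdot1024\,H\sqrt\kappa\,h_l=\sqrt\kappa\,\theta h_l .
\]
The number of free steps with index $l$ is dominated by a binomial variable of mean $Nh_l/H=\theta h_l\ge1$, whose $L^2$ norm is at most $2\theta h_l$. These bounds hold for every $l$, so $\kappa\le2+\sqrt\kappa$, that is, $\kappa\le4$. In particular $\Ex T\le4N$. By Markov's inequality, with probability at least $3/4$ we have $T<16N$, and then $N$ points are recorded.

\emph{The numerators.} Write $Q_l(z)=\|Lz\|_2^2$, and put $X_t=Lz^{(t)}$ and $D_t=X_{t+1}-X_t$. Let
\[
G=\max_{t\le T}\|X_t\|_2^2,\qquad S=\sum_{t<T}\|D_t\|_2^2=\sum_jn_jQ_l(w_j).
\]
For $t\le T$ we have $\|X_t\|_2^2\le S+2Y_t$, where $Y_t=\sum_{i<t}X_i\T D_i$. This is a martingale with $\Ex Y_T^2\le\Ex(GS)$. Doob's inequality and the Cauchy--Schwarz inequality give
\[
\Lt G\le\Lt S+4\big(\Lt G\Lt S\big)^{1/2}.
\]
Hence $\Lt G\le(2+\sqrt5)^2\Lt S\le18\Lt S$. From $\kappa\le4$ and \eqref{h} we get $\Lt S\le16\theta h_l$, and so
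\begin{equation}\label{num}
\Lt G\le288\,\theta h_l .
\end{equation}

\emph{The average of $F$.} Whether step $t$ takes place and is free is determined by the past. At a free step, $\varphi''(y_t)=y_t^{-2}$ and the conditional expectation of $d_t^2$ is $\nu_l/H$. By \eqref{occ}, \eqref{num} and $\kappa\le4$,
\begin{align*}
\Ex\sum_{t\ \mathrm{free}}\frac{Q_l(z^{(t)})}{y_t^2}
&=\frac H{\nu_l}\,\Ex\sum_{t\ \mathrm{free}}Q_l(z^{(t)})\,\varphi''(y_t)d_t^2\\
&\le\frac H{\nu_l}\Lt G\Lt{\Lambda_l}\le288\cdot2048\,N .
\end{align*}
Now sum over $l$ and put $c_0=4\cdot288\cdot2048$. With probability at least $3/4$, the sum of $F$ over the recorded points is at most $c_0pN$. With probability at least $1/2$ this holds and there are $N$ such points, one of which has $F\le c_0p$.
\end{proof}

\begin{remark}
Take unit vectors $w_j$, with $\ell_j(z)=w_j\T z$ and $Q_j(z)=\|z\|_2^2/p$. The lemma gives a unit vector with $\sum_j(w_j\T z)^{-2}\le c_0p^2$. Up to the constant, this is the inequality in the strong polarization problem of Ball and Frenkel (see \cite{Amb}), and we claim no novelty for that case. For \textsc{Wtls} we need numerators that depend on $j$, and we need to find $z$ efficiently.
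\end{remark}

We now connect the lemma with $\Phi$. Fix a scaling vector $s$. For $j\le p$ choose $w_j$ with
\[
w_j\T B_jw_j>\widehat\mu_j(s)\,w_j\T M_sw_j,
\]
and take $w_{p+1}=M_s^{-1}e_{n+1}$. Multiply each of these vectors by a power of two so that $1\le w_j\T M_sw_j<4$. With $y=\Gamma_s^{-1}Cz$, define
\begin{equation}\label{data}
\begin{aligned}
\ell_j(z)&=\frac{w_j\T B_jz}{w_j\T B_jw_j},&\qquad Q_j(z)&=\tfrac14s_j\,y\T R_jy\quad(j\le p),\\
\ell_{p+1}(z)&=\frac{w_{p+1}\T M_sz}{w_{p+1}\T M_sw_{p+1}},&Q_{p+1}(z)&=0 .
\end{aligned}
\end{equation}

\begin{lemma}\label{red}
These data satisfy \eqref{hyp} with $p+1$ in place of $p$. If no $\ell_j$ vanishes at $z$, then $z_{n+1}\ne0$ and $\Phi(z)\le4r(s)F(z)$.
\end{lemma}

\begin{proof}
Clearly $\ell_j(w_j)=1$. The identity $\sum_iQ_i(z)=\frac14z\T M_sz$ gives the last condition in \eqref{hyp}. For $l\le p$, the Cauchy--Schwarz inequality yields
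\begin{equation}\label{cs}
\widehat\mu_l(s)\,\ell_l(z)^2\le(w_l\T B_lw_l)\,\ell_l(z)^2\le z\T B_lz\le2\widehat\mu_l(s)\,z\T M_sz .
\end{equation}
Thus $\ell_l(w_j)^2\le8$. In the same way $\ell_{p+1}(w_j)^2\le4$. The form $\ell_{p+1}(z)$ is a multiple of $z_{n+1}$.

Suppose that no $\ell_j$ vanishes at $z$. Then $\beta_j=z\T B_jz>0$ by \eqref{cs}. Since $Cz=\sum_js_jR_jy$, every $v\in\R^m$ satisfies
\[
2v\T Cz-v\T\Gamma(z)v=\sum_{j\le p}\big(2s_jv\T R_jy-\beta_jv\T R_jv\big)\le\sum_{j\le p}\frac{s_j^2}{\beta_j}\,y\T R_jy .
\]
The maximum of the left side over $v$ is $\Phi(z)$. The right side equals $4\sum_js_jQ_j(z)/\beta_j$, which is at most $4r(s)F(z)$ by \eqref{cs}.
\end{proof}

\begin{theorem}\label{two}
Let $C$ have full column rank, and let $\V$ be positive definite and of the form \eqref{sep}. For every positive vector $s$,
\begin{equation}\label{twosided}
\min_j\frac{s_j}{\mu_j(s)}\ \le\ \omega^2\ \le\ 16c_0\,p\,\max_j\frac{s_j}{\mu_j(s)} .
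\end{equation}
\end{theorem}

\begin{proof}
Given $z\ne0$, let $j$ maximize $z\T B_jz/s_j$, and call the maximum $\gamma$. Then $\Gamma(z)\preceq\gamma\Gamma_s$, so $\gamma>0$ and
\[
\Phi(z)\ge\frac{z\T M_sz}{\gamma}\ge\frac{z\T B_jz}{\gamma\,\mu_j(s)}=\frac{s_j}{\mu_j(s)} .
\]
For the upper bound, Lemmas \ref{plank} and \ref{red} provide a point with $\Phi(z)\le4c_0(p+1)r(s)$. It remains to use $p+1\le2p$ and $r(s)\le2\max_js_j/\mu_j(s)$.
\end{proof}

For a square matrix we obtain a Frobenius-norm counterpart of Rump's theorem \cite{Rump}.

\begin{corollary}
Let $C$ be nonsingular of order $n+1$, and let $V=(v_{ij})$ have positive entries. Let $\varrho$ be the Perron root of $(C^{-1}\circ C^{-1})V$. Then the weighted distance \eqref{ew} from $C$ to the singular matrices satisfies
\[
1/\varrho\le\omega^2\le16c_0(n+1)/\varrho .
\]
\end{corollary}

\begin{proof}
Here $M_s^{-1}=C^{-1}\mathrm{diag}(Vs)(C^{-1})\T$, so $\mu_j(s)$ is entry $j$ of $(C^{-1}\circ C^{-1})Vs$. Take for $s$ the Perron vector of the positive matrix $(C^{-1}\circ C^{-1})V$.
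\end{proof}

\begin{remark}
The order $p$ in \eqref{twosided} is sharp. Let $C$ consist of $p$ stacked copies of $I_2$, and let $R_j$ project onto the $j$th pair of rows. Let $B_j=a_ja_j\T+p^{-2}I_2$, where $a_j$ is the unit vector at angle $\pi j/p$. For $s=\mathbf 1$ we have $M_s=pI_2$ and $s_j/\mu_j(s)\le p$. Every unit vector $z$ has $|a_j\T z|\le\pi/(2p)$ for some $j$, so $\omega^2\ge p^2/4$.
\end{remark}

\section{Randomized algorithm for \textsc{Wtls} problems}

\subsection{Choice of the scaling}

By Lemma~\ref{red}, it is enough to find $s$ with $r(s)=O(\omega^2)$. Moving scalar factors into $R_j$, we may assume $\mathrm{tr}\,B_j=1$. Let $\chi$ be any number with
\[
\chi\ge(n+1)\,\mathrm{Cond}(C)^2\,\mathrm{Cond}(\V).
\]
A rational choice of polynomial bit length follows from $\mathrm{Cond}(X)\le\mathrm{tr}(X)\,\mathrm{tr}(X^{-1})$, valid for positive definite $X$.

\begin{algorithm}[\textsc{Scale}]\mbox{}
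\begin{enumerate}
\item Set $s=\mathbf 1$ and $K=p\lceil\log_2\chi\rceil+1$.
\item Repeat $K$ times: store $s$, choose $j$ with $s_j/\widehat\mu_j(s)=r(s)$, and halve $s_j$.
\item Return the stored vector with the least value of $r(s)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{scale}
Algorithm \textsc{Scale} returns a vector with $r(s)\le4\omega^2$.
\end{lemma}

\begin{proof}
Let $z_*$ minimize $\Phi$, and put $s_j^*=z_*\T B_jz_*$. Scale $z_*$ so that $\max_js_j^*=1$. Since $\|B_j\|_2\le1$, we have $\|z_*\|_2\ge1$.

Suppose that every stored vector has $r(s)>4\omega^2$. We claim that $s\ge s^*$ throughout the run. This holds at the start. If $s\ge s^*$, then $\Gamma_s\succeq\Gamma(z_*)$, so $z_*\T M_sz_*\le\omega^2$ and $\omega^2\mu_j(s)\ge s_j^*$ for all $j$. The chosen coordinate satisfies
\begin{equation}\label{half}
s_j/2>2\omega^2\widehat\mu_j(s)\ge\omega^2\mu_j(s)\ge s_j^*,
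\end{equation}
which proves the claim.

The claim and \eqref{Gbd} give $\Gamma_s\succeq\lambda_{\min}(\V)I$. Using $\|B_j\|_2\ge1/(n+1)$, and \eqref{Gbd} once more, we find
\[
\mu_j(s)\ge\frac{\lambda_{\min}(\V)}{(n+1)\|C\|_2^2},\qquad
\omega^2\ge\frac{\sigma_{\min}(C)^2}{\lambda_{\max}(\V)} .
\]
By \eqref{half}, each halving leaves $s_j>1/\chi$. There are therefore at most $p\log_2\chi<K$ halvings, a contradiction.
\end{proof}

\subsection{Randomized algorithm \textsc{Rwtls}}

\begin{algorithm}[\textsc{Rwtls}]\mbox{}
\begin{enumerate}
\item Compute $s$ by Algorithm \textsc{Scale}.
\item Form $w_j$, $\ell_j$ and $Q_j$ for $j=1,\dots,p+1$ as in \eqref{data}.
\item Run Algorithm \textsc{Walk}. If it records no point, report failure. Otherwise let $z$ be the recorded point with the least $\Phi(z)$.
\item Return $x_{\textsc{rwtls}}=-z(1{:}n)/z_{n+1}$ and the correction $[E,~f]=\Delta(z)$ from \eqref{corr}.
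\end{enumerate}
\end{algorithm}

For problem \eqref{ew}, each $w_j$ with $j\le n+1$ can be taken proportional to $M_s^{-1}e_j$. The output then has the form $z=(C\T\Gamma_s^{-1}C)^{-1}\xi$ for a random vector $\xi$. This is the linear solve in Step 2 of \textsc{Rtls} \cite{XWX}, with weighted rows and with $\xi$ generated by the walk.

\subsection{Computational complexity}

All steps can be done in exact rational arithmetic. The entries of $s$ are powers of two between $2^{-K}$ and $1$, so $M_s$ has polynomial bit length. Symmetric Gaussian elimination decides in polynomial time whether $2^kM_s-B_j\succeq0$, and otherwise produces a rational vector on which this form is negative. A search over polynomially many integers $k$ gives $\widehat\mu_j(s)$ and $w_j$.

By \eqref{h}, the walk has $O(p^2)$ steps. Its points are integer combinations of the $w_j$, and its tests involve only the rational numbers $\eta_l^2$. The whole algorithm thus runs in polynomial time.

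For \eqref{ew}, one scaling step costs $O(mn^2)$ arithmetic operations, if rounding to a power of two counts as one operation. Forming $P$ also costs $O(mn^2)$, and one evaluation of $\Phi$ costs $O(mn)$. The total is $O(mn^3\log\chi)$.

\subsection{Error estimates}

\begin{theorem}\label{main}
Let $[A,~b]$ have full column rank, and let $\V$ be positive definite and given in the form \eqref{sep}. Algorithm \textsc{Rwtls} runs in polynomial time. With probability at least $1/2$ its output satisfies
\[
(A+E)\,x_{\textsc{rwtls}}=b+f,\qquad\|[E,~f]\|_\V\le\sqrt{32c_0\,p}\ \omega .
\]
In particular, the factor is $O(\sqrt n)$ for problem \eqref{ew} and for independent columns, and it is $O(\sqrt m)$ for independent rows. Moreover, Step 1 deterministically gives
\[
r(s)/4\le\omega^2\le8c_0\,p\,r(s).
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{plank} and \ref{red}, every recorded point has $z_{n+1}\ne0$. With probability at least $1/2$, one of them has
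\[
\omega^2\le\Phi(z)\le4c_0(p+1)\,r(s)\le8c_0\,p\,r(s).
\]
The bounds now follow from Lemma~\ref{scale} and \eqref{corr}. The running time was established in section 4.3.
\end{proof}

Repeating the walk $k$ times and keeping the best point lowers the failure probability to $2^{-k}$.

\section{Hard examples}

\subsection{Element-wise weights}

\begin{theorem}\label{hard}
For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the value $\omega$ in \eqref{ew} within the factor $n^{1/2-\varepsilon}$. This holds even if $C$ has full column rank, $m\le3n$, and the variances take only two values, whose ratio is polynomial in $n$.
\end{theorem}

\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite{GJ}. An instance is a set of triples from $\{1,\dots,k\}$. It asks for signs $\epsilon_1,\dots,\epsilon_k$ with
\begin{equation}\label{sat}
\epsilon_{i_1}+\epsilon_{i_2}+\epsilon_{i_3}+1=0\qquad\text{for every triple }\{i_1,i_2,i_3\}.
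\end{equation}

\emph{The construction.} Let $q\ge k^2$ be an integer. The coordinates of $z$ are $u_0,u_1,\dots,u_k$, together with one coordinate $y_\alpha$ for each $\alpha=(i,j,t)$. Here exactly one of $i,j\in\{0,\dots,k\}$ is zero, and $t$ runs through the $4q+1$ multiples of $1/(3q)$ in $[-2/3,2/3]$. The column of $u_0$ serves as $b$. Thus $n=k+2k(4q+1)\le11kq$.

Viewed as linear forms in $z$, the rows of $C$ are of three kinds:
\begin{itemize}
\item[(i)] $u_j$, for each $\alpha=(i,j,t)$;
\item[(ii)] $y_\alpha-u_i+tu_j$, for each $\alpha=(i,j,t)$;
\item[(iii)] $u_{i_1}+u_{i_2}+u_{i_3}+u_0$, for each triple.
\end{itemize}
The first two kinds give full column rank, and $m\le2n+k^3\le3n$. Put $\delta=(100q^2(n+1))^{-2}$. Every entry has variance $\delta$, except that row $\alpha$ of kind (i) has variance $1+\delta$ in the column of $y_\alpha$. Then
\[
\Phi(z)=\sum_{\alpha=(i,j,t)}\frac{u_j^2}{y_\alpha^2+\delta\|z\|_2^2}+\frac{\|C'z\|_2^2}{\delta\|z\|_2^2},
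\]
where $C'$ consists of the rows of kinds (ii) and (iii).

\emph{Solvable instances.} Take $u_0=1$, $u_i=\epsilon_i$ and $y_\alpha=u_i-tu_j$. Then $C'z=0$ and $|y_\alpha|\ge1/3$. Hence $\omega^2\le18k(4q+1)\le90kq$.

\emph{Unsolvable instances.} We show that $\omega^2\ge q^2$. Suppose instead that $\|z\|_2=1$ and $\Phi(z)<q^2$. Each entry of $C'z$ then has modulus at most $\rho=q\sqrt\delta=1/(100q(n+1))$. Let $\zeta=\max_{0\le i\le k}|u_i|$. Every coordinate of $z$ has modulus at most $2\zeta+\rho$. Therefore $\zeta\ge1/(3(n+1))$ and $\rho\le\zeta/(30q)$.

We claim that, if exactly one of $i,j$ is zero, then
\begin{equation}\label{claim}
|u_j|\ge\tfrac23\zeta\quad\Longrightarrow\quad|u_i|>\tfrac23|u_j| .
\end{equation}
If this fails, some grid value $t$ has $|u_i-tu_j|\le|u_j|/(6q)$. Since $\rho\le|u_j|/(20q)$, the corresponding coordinate satisfies $|y_\alpha|<|u_j|/(4q)$. Also $\delta\le\rho^2\le u_j^2/(400q^2)$. The term $u_j^2/(y_\alpha^2+\delta)$ alone then exceeds $q^2$, which is impossible.

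Either $|u_0|=\zeta$, or \eqref{claim} applies with $i=0$ and $|u_j|=\zeta$. In both cases $|u_0|\ge\frac23\zeta$. Applying \eqref{claim} with $j=0$, we get $\frac23<|u_i/u_0|\le\frac32$ for all $i$. Thus $u_i/u_0$ is within $1/2$ of its sign $\epsilon_i$. The rows of kind (iii) give
\[
|\epsilon_{i_1}+\epsilon_{i_2}+\epsilon_{i_3}+1|\le\tfrac32+\rho/|u_0|<2 .
\]
The left side is an even integer, so \eqref{sat} holds, a contradiction.

\emph{The gap.} The two bounds on $\omega$ differ by the factor
\begin{equation}\label{gap}
\sqrt{q/(90k)}\ge\sqrt n/(32k).
\end{equation}
Take $q=k^{\lceil1/\varepsilon\rceil+2}$. The instance has polynomial size, and \eqref{gap} exceeds $n^{1/2-\varepsilon}$ for large $k$.
\end{proof}

\begin{remark}
These instances have independent rows and $m\le3n$. So the exponent in the factor $O(\sqrt m)$ of Theorem~\ref{main} is also optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
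\end{remark}

\subsection{Arbitrary covariances}

Our last example is a deconvolution problem with errors in the kernel and in the output. It shows that \eqref{sep} cannot simply be dropped. A related inapproximability result is known for the real structured singular value \cite{Fu}.

\begin{theorem}\label{hard2}
Fix $c>0$. If $\V$ is an arbitrary rational positive definite matrix, it is NP-hard to approximate $\omega$ within the factor $2^{m^c}$.
\end{theorem}

\begin{proof}
Given distinct positive integers $\alpha_1,\dots,\alpha_k\le\tau$ and $2\le d\le k$, it is NP-complete to decide whether $d$ of them sum to the integer $\tau$. This follows from the usual encoding of exact cover by 3-sets \cite{GJ}. For rational $0<\rho\le1/(8k\tau)$ define the polynomials
\[
a(t)=t^d-\rho\tau t^{d-1},\qquad b(t)=(4k/\rho)^k\prod_{i=1}^k(t-\rho\alpha_i),
\]
which we identify with their coefficient vectors. Let $\mathcal T(a)$ be the Toeplitz matrix of multiplication by $a$ on polynomials of degree at most $k-d$. Put $C=[\mathcal T(a),~b]$, so that $m=k+1$.

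Let $J$ map polynomials $g$ and $h$, of degrees at most $d$ and $k$, to $\mathrm{vec}[\mathcal T(g),~h]$. Take $\V=JJ\T+\delta I$ with $\delta=(2\|b\|_1+3)^{-2}$. Then
\[
\|\Delta\|_\V^2=\min\big\{\|g\|_2^2+\|h\|_2^2+\|D\|_F^2/\delta:\ \Delta=[\mathcal T(g),~h]+D\big\}.
\]
If an index set $I$ solves the instance, take $g=\prod_{i\in I}(t-\rho\alpha_i)-a$, $h=0$ and $D=0$. This gives $\omega\le\sum_{i\ge2}(\rho\tau)^i/i!\le(\rho\tau)^2$.

Conversely, suppose that $(C+\Delta)z=0$ with $z=[x\T,-1]\T$ and $\|\Delta\|_\V\le\rho/8$. Take the minimizing $g$, $h$ and $D$. The matrix $\mathcal T(t^d)$ has orthonormal columns, and $\|\mathcal T(g)\|_2\le\|g\|_1\le1/8$. The corrected coefficient matrix therefore has smallest singular value at least $1/2$, and $\|z\|_2\le2\|b\|_1+3$. It follows that
\[
(a+g)\,x=b+\widetilde h,\qquad\widetilde h=h-Dz,\qquad\|\widetilde h\|_2\le\rho/4 .
\]
On each circle $|t-\rho\alpha_i|=\rho/(4k)$ we have $|\widetilde h(t)|<1\le|b(t)|$. By Rouch\'e's theorem, $b+\widetilde h$ has exactly one zero in each of these $k$ disjoint discs, and hence no others.

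The divisor $a+g$ has degree $d$, so its zeros lie in $d$ different discs, indexed by a set $I$. Their sum is $(\rho\tau-g_{d-1})/(1+g_d)$, which is within $\rho/2$ of $\rho\tau$. It is also within $\rho/4$ of $\rho\sum_{i\in I}\alpha_i$. Thus $\sum_{i\in I}\alpha_i=\tau$.

Unsolvable instances therefore have $\omega\ge\rho/8$. The gap is $1/(8\rho\tau^2)$, and it exceeds $2^{m^c}$ for some $\rho$ of polynomial bit length.
\end{proof}

\section{Conclusion}

For real element-wise weighted \textsc{Tls} with one right-hand side and $[A,~b]$ of full column rank, the factor $O(\sqrt n)$ is attainable in randomized polynomial time, while $n^{1/2-\varepsilon}$ is NP-hard. The same algorithm gives $O(\sqrt p)$ for covariances of the form \eqref{sep}, together with a deterministic lower bound on the optimum.

These guarantees concern the size of the correction, not the distance to a minimizing $x$. The constant $c_0$ from our proof is large, and we have neither optimized it nor tested the algorithm numerically. The best factors for complex data and for several right-hand sides are not addressed here.

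\end{document}
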